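# A Direct Proof of Global Optimality for Gaussian Unbalanced Transport and Density Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Nakashima, Ganguly and Kashima that one convex program and an explicit mass update solve unbalanced optimal transport (UOT) between Gaussian references globally. After a singular value decomposition, a scalar completion of squares produces the optimal plan and proves its optimality at the same time. No Gaussian reduction, existence theorem or Riccati equation is needed. The same method treats unbalanced density control (UDC) for discrete-time linear systems, where it also gives an explicit optimal solution.

## 1. Introduction

Unbalanced optimal transport (UOT) replaces the marginal constraints of optimal transport by divergence penalties, so that the transported mass becomes a decision variable; see Liero et al. (2018). Nakashima et al. (2026a) consider the quadratic cost with Kullback–Leibler (KL) penalties and Gaussian references. Their main result (Theorem 4 there) is that a two-step algorithm finds a global optimum. They also give a counterpart for linear systems, called unbalanced density control (UDC).

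Earlier arguments follow two routes. The first replaces every competitor by a Gaussian one. The full proof in Nakashima et al. (2026b) does this with the inequality of Gelbrich (1990), its equality case and the maximum-entropy property of Gaussians. It takes existence of a minimizer from Liero et al. (2018). Peyré (2025, Proposition 11.17) uses the same reduction.

The second route, the closest to ours, is that of Yang and Zhang (2026a). After the reduction, they differentiate the Bures distance, solve the resulting Riccati equation and prove that the candidate covariances are positive definite. They then certify the candidate by expanding two dual potentials. This gives uniqueness and a closed form for the plan. They attribute the optimal value for equal penalties to Janati (2021).

We instead add the transport cost and the negative log-densities of the references into a single quadratic polynomial. In the canonical coordinates of Hotelling (1936), this polynomial is, up to a constant, a sum of terms

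$$\xi^2-2s\xi\eta+\eta^2=s(\xi-\eta)^2+(1-s)\xi^2+(1-s)\eta^2,\qquad 0<s<1.$$

The right-hand side describes transport between two Gaussians *of the same shape*, for which it is optimal to move nothing. All that we need to know about general measures is that a KL divergence is positive unless its arguments agree.

**Contributions:**

- We prove global optimality of the UOT algorithm, including existence and uniqueness, from the identity above. The conclusions are known; the contribution is the shorter proof.
- We prove the UDC counterpart in the same way and construct an optimal trajectory law explicitly. The system matrix may be singular.

## 2. Preliminary

Let $\mathcal M_2^+$ denote the finite nonnegative measures with finite second moments on a Euclidean space, and let $|\mu|$ be the mass of $\mu$. A Gaussian measure is $c\,\mathcal N(m,\Sigma)$ with $c>0$. If $\Sigma\succ O$, we call it nondegenerate and identify it with its density.

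For $r=d\mu/d\nu$, the KL divergence is

$$D(\mu\|\nu):=\int (r\log r-r+1)\,d\nu=\int\log r\,d\mu-|\mu|+|\nu|,$$

and it is $+\infty$ if $\mu\not\ll\nu$. It is nonnegative and vanishes only for $\mu=\nu$. (The two mass terms are printed with reversed signs in the definition of Nakashima et al. (2026a), whose later formulas use the convention above.)

If $\nu$ and $\rho$ are nondegenerate Gaussians, then $\log(\rho/\nu)$ is a quadratic polynomial, hence integrable for every $\mu\in\mathcal M_2^+$. Splitting the logarithm gives

$$D(\mu\|\nu)=D(\mu\|\rho)+\int\log\frac{\rho}{\nu}\,d\mu+|\nu|-|\rho|, \tag{1}$$

where the two sides are finite or infinite together.

Given $d\times d$ matrices $P,Q\succ O$ and $N$, there are invertible $E,F$ such that

$$E^\top PE=F^\top QF=I,\qquad E^\top NF=\Delta=\operatorname{diag}(s_1,\dots,s_d),\quad s_i\ge0. \tag{2}$$

Indeed, take a singular value decomposition $P^{-1/2}NQ^{-1/2}=U\Delta W^\top$ and set $E=P^{-1/2}U$, $F=Q^{-1/2}W$.

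## 3. Problem Setup

Throughout, $\gamma>0$, and the references $\alpha=c_\alpha\mathcal N(m_\alpha,\Sigma_\alpha)$ and $\beta=c_\beta\mathcal N(m_\beta,\Sigma_\beta)$ are nondegenerate Gaussians on $\mathbb R^d$.

### 3.1 The transport problem

Let $z=(x,y)\in\mathbb R^d\times\mathbb R^d$ and $\ell(z)=\|y-x\|^2$. For a measure $\pi\in\mathcal M_2^+$ in the variable $z$, write $\pi_x,\pi_y$ for its images under $z\mapsto x$ and $z\mapsto y$. The UOT problem is to minimize

$$J(\pi):=\int\ell\,d\pi+\gamma D(\pi_x\|\alpha)+\gamma D(\pi_y\|\beta). \tag{3}$$

Singular plans are admitted, as in Nakashima et al. (2026b), because the algorithm returns one. Remark 1 shows that requiring a density does not change the infimum.

### 3.2 The density control problem

Consider $x_{k+1}=Ax_k+Bu_k$ for $k=1,\dots,T-1$, with $x_k\in\mathbb R^d$. A *process* consists of a finite initial measure $\pi_1$ and control laws $u_k\sim U_k(\cdot\,|\,x_k)$, with all second moments finite. It induces a measure $\pi\in\mathcal M_2^+$ on trajectories $z=(x_1,u_1,\dots,u_{T-1})$. The UDC problem is to minimize (3) over processes, now with

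$$x:=x_1,\qquad y:=x_T,\qquad \ell(z):=\sum_{k=1}^{T-1}\|u_k\|^2.$$

We assume that the linear map $z\mapsto x_T$ is onto. Otherwise $\pi_y$ lies on a proper subspace, and only $\pi=0$ has finite cost.

In both problems we work with the quadratic polynomial

$$V(z):=\ell(z)-\gamma\log\alpha(x)-\gamma\log\beta(y).$$

## 4. Global Solution of UOT

### 4.1 Construction of the optimal plan

We begin with an optimality test that applies in both settings of Section 3.

**Proposition 1 (Optimality test).** *Let $\rho$ be a Gaussian probability measure in $z$, with $\rho_x$ and $\rho_y$ nondegenerate. Suppose that*

$$V(z)+\gamma\log\rho_x(x)+\gamma\log\rho_y(y)=R(z)+\kappa, \tag{4}$$

*where $\kappa$ is constant, $R\ge0$ everywhere, and $R=0$ $\rho$-almost everywhere. Put $c^\circ=e^{-\kappa/(2\gamma)}$ and $\pi^\circ=c^\circ\rho$. Then every $\pi\in\mathcal M_2^+$ satisfies*

$$J(\pi)=J(\pi^\circ)+\int R\,d\pi+\gamma D(\pi_x\|\pi^\circ_x)+\gamma D(\pi_y\|\pi^\circ_y). \tag{5}$$

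*In particular, $\pi^\circ$ minimizes $J$.*

**Proof.** By the choice of $c^\circ$, (4) reads $\ell+\gamma\log(\pi_x^\circ/\alpha)+\gamma\log(\pi_y^\circ/\beta)=R$. Applying (1) to both penalties gives

$$J(\pi)=\int R\,d\pi+\gamma D(\pi_x\|\pi^\circ_x)+\gamma D(\pi_y\|\pi^\circ_y)+\gamma(c_\alpha+c_\beta-2c^\circ).$$

The first three terms vanish at $\pi=\pi^\circ$. ∎

This test is the usual complementary slackness argument written as an identity; compare Yang and Zhang (2026a, Proposition 3.2) and Ponnoprat et al. (2026, Proposition 14). The simplification lies in the next proof, where $\rho$ and $R$ are both read off from $V$.

**Theorem 2 (The optimal plan).** *The UOT problem has exactly one minimizer $\pi^\circ$. It is Gaussian, has nondegenerate marginals, and is carried by the graph of an affine map whose linear part is symmetric positive definite.*

**Proof.** The quadratic part of $V$ is

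$$x^\top Px-2x^\top y+y^\top Qy,\qquad P:=I+\tfrac\gamma2\Sigma_\alpha^{-1},\quad Q:=I+\tfrac\gamma2\Sigma_\beta^{-1}.$$

It is positive definite because $P,Q\succ I$. Let $(a,b)$ be the minimum point of $V$, and take $E,F,\Delta$ from (2) with $N=I$. The $s_i$ are the singular values of $P^{-1/2}Q^{-1/2}$, so $0<s_i<1$. In the coordinates $x=a+E\xi$, $y=b+F\eta$,

$$\begin{aligned}V-V(a,b)&=\sum_i(\xi_i^2-2s_i\xi_i\eta_i+\eta_i^2)\\&=\underbrace{\sum_i s_i(\xi_i-\eta_i)^2}_{=:R}+\sum_i(1-s_i)\xi_i^2+\sum_i(1-s_i)\eta_i^2.\end{aligned} \tag{6}$$

Let $\rho$ be the law of

$$(a+E\zeta,\ b+F\zeta),\qquad \zeta\sim\mathcal N\big(0,\tfrac\gamma2(I-\Delta)^{-1}\big). \tag{7}$$

Up to constants, the last two sums in (6) are $-\gamma\log\rho_x(x)$ and $-\gamma\log\rho_y(y)$. Also $R=0$ under $\rho$. Proposition 1 therefore gives a minimizer $\pi^\circ=c^\circ\rho$.

By (5), any minimizer has first marginal $\pi_x^\circ$ and is carried by $\{\xi=\eta\}$. This set is the graph $y=b+G(x-a)$ with $G=FE^{-1}$, so the minimizer equals $\pi^\circ$. Finally, $F^\top E=\Delta$ gives $G=F\Delta^{-1}F^\top\succ O$. ∎

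### 4.2 Optimality of the two-step algorithm

To state the algorithm, define, for $\nu\in\{\alpha,\beta\}$,

$$\begin{aligned}
g_\nu(m,\Sigma)&:=\tfrac\gamma2\big[(m-m_\nu)^\top\Sigma_\nu^{-1}(m-m_\nu)+\operatorname{tr}(\Sigma_\nu^{-1}\Sigma)-\log\det\Sigma\big],\\
L&:=\log\det\Sigma_\alpha+\log\det\Sigma_\beta-2d,\\
\psi(c)&:=\gamma\Big[\frac{cL}{2}+c\log\frac{c^2}{c_\alpha c_\beta}-2c+c_\alpha+c_\beta\Big].
\end{aligned}$$

Integrating the logarithm of a ratio of Gaussian densities gives

$$\gamma D\big(c\mathcal N(m,\Sigma)\|\alpha\big)+\gamma D\big(c\mathcal N(m',\Sigma')\|\beta\big)=c\,g_\alpha(m,\Sigma)+c\,g_\beta(m',\Sigma')+\psi(c). \tag{8}$$

For $\theta=(m_1,\Sigma_1,m_2,\Sigma_2)$ with $\Sigma_1,\Sigma_2\succ O$, put

$$\begin{aligned}
G_\theta&:=\Sigma_1^{-1/2}(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\Sigma_1^{-1/2},\\
f(\theta)&:=\|m_2-m_1\|^2+\operatorname{tr}(\Sigma_1+\Sigma_2-2G_\theta\Sigma_1)+g_\alpha(m_1,\Sigma_1)+g_\beta(m_2,\Sigma_2).
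\end{aligned}$$

Since $\operatorname{tr}(G_\theta\Sigma_1)=\operatorname{tr}\big((\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\big)$, the function $f$ is the objective $M+C$ of Nakashima et al. (2026a). The matrix $G_\theta$ is the only positive definite solution of $G\Sigma_1G=\Sigma_2$, because that equation says $(\Sigma_1^{1/2}G\Sigma_1^{1/2})^2=\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$.

Let $\pi^{c,\theta}$ be $c$ times the law of $(X,\ m_2+G_\theta(X-m_1))$, where $X\sim\mathcal N(m_1,\Sigma_1)$. Its marginals are $c\mathcal N(m_i,\Sigma_i)$, and its transport cost is $c$ times the first two terms of $f$. By (8),

$$J(\pi^{c,\theta})=c\,f(\theta)+\psi(c). \tag{9}$$

> **Algorithm 1** (Nakashima et al., 2026a).
>
> 1. Find a minimizer $\theta^*$ of $f$, and set $p^*=f(\theta^*)$.
> 2. Set $c^*=\sqrt{c_\alpha c_\beta}\,\exp\big(-\frac{p^*}{2\gamma}-\frac L4\big)$, and return $\pi^{c^*,\theta^*}$.

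**Theorem 3 (Global optimality of Algorithm 1).** *The minimizer in Step 1 exists and is unique. The returned plan is the unique global minimizer of the UOT problem.*

**Proof.** By Theorem 2 and the characterization of $G_\theta$, we have $\pi^\circ=\pi^{c^\circ,\theta^\circ}$ for some $\theta^\circ$. Distinct pairs $(c,\theta)$ give distinct plans, so $(c^\circ,\theta^\circ)$ is the unique minimizer of (9).

Fixing $c=c^\circ>0$ shows that $\theta^\circ$ is the unique minimizer of $f$. Fixing $\theta=\theta^\circ$ gives

$$0=p^*+\psi'(c^\circ)=p^*+\frac{\gamma L}{2}+\gamma\log\frac{(c^\circ)^2}{c_\alpha c_\beta},$$

that is, $c^\circ=c^*$. ∎

This completes the proof of the main theorem. The following remarks cover related claims in the earlier papers.

*Remark 1 (Plans with a density).* In the second component of (7), replace $\zeta$ by $r\zeta+\sqrt{1-r^2}\,\zeta'$, where $\zeta'$ is an independent copy and $0<r<1$. With mass $c^\circ$, this plan has a density and the same marginals as $\pi^\circ$. By (5), its excess cost is $2(1-r)c^\circ\sum_i s_i\operatorname{Var}\zeta_i$, which tends to zero as $r\to1$. So the infimum over plans with a density is also $J(\pi^\circ)$, and by uniqueness it is not attained.

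*Remark 2 (Step 1 is convex).* For every $H\succ O$,

$$\operatorname{tr}(H\Sigma_1+H^{-1}\Sigma_2-2G_\theta\Sigma_1)=\operatorname{tr}\big((H-G_\theta)H^{-1}(H-G_\theta)\Sigma_1\big)\ge0,$$

with equality at $H=G_\theta$. This classical identity shows that $-2\operatorname{tr}(G_\theta\Sigma_1)$ is a maximum of linear functions of $(\Sigma_1,\Sigma_2)$. The other terms of $f$ are also convex.

*Remark 3 (Unequal penalties).* Yang and Zhang (2026a) allow different weights $\gamma_1,\gamma_2$ on the two divergences. Use these weights in $V$, $P$, $Q$ and Proposition 1, with $c^\circ=e^{-\kappa/(\gamma_1+\gamma_2)}$. Split each term of (6) as

$$\tfrac s\lambda(\lambda\xi-\eta)^2+(1-s\lambda)\xi^2+(1-\tfrac s\lambda)\eta^2,$$

where $\lambda\in(s,1/s)$ solves $\gamma_2(1-s\lambda)=\gamma_1\lambda(\lambda-s)$. Such a root exists by the intermediate value theorem. Taking $\xi\sim\mathcal N\big(0,\frac{\gamma_1}{2(1-s\lambda)}\big)$ and $\eta=\lambda\xi$, independently in each coordinate, proves Theorem 2 in that setting.

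## 5. Global Solution of UDC

We now repeat the two steps of Section 4 on the space of trajectories.

### 5.1 Construction of an optimal trajectory law

**Theorem 4 (An optimal trajectory law).** *In the setting of Section 3.2, the minimum of $J$ over all measures in $\mathcal M_2^+$ on trajectories is attained by a Gaussian measure $\pi^\circ=c^\circ\rho$ with nondegenerate endpoint marginals.*

**Proof.** The quadratic part of $V$ dominates $\sum_k\|u_k\|^2+\frac\gamma2x_1^\top\Sigma_\alpha^{-1}x_1$, so it is positive definite. After an invertible affine change of variable $z\mapsto w$,

$$V=\min V+\|w\|^2,\qquad x=a+\Phi^\top w,\qquad y=b+\Psi^\top w,$$

where $\Phi$ and $\Psi$ have full column rank $d$.

Apply (2) with $P=\Phi^\top\Phi$, $Q=\Psi^\top\Psi$ and $N=\Phi^\top\Psi$. The columns $e_i$ of $\Phi E$ are orthonormal, as are the columns $e_i'$ of $\Psi F$, and $e_i^\top e_j'=s_i\delta_{ij}$. Use the endpoint coordinates $\xi=E^\top(x-a)$ and $\eta=F^\top(y-b)$, so that $\xi_i=e_i^\top w$ and $\eta_i=e_i'^\top w$. Define

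$$R:=\Big\|w-\sum_i\frac{\xi_ie_i+\eta_ie_i'}{1+s_i}\Big\|^2+\sum_i\frac{s_i(\xi_i-\eta_i)^2}{(1+s_i)^2}\ \ge 0.$$

The first term expands to

$$\|w\|^2-2\sum_i\frac{\xi_i^2+\eta_i^2}{1+s_i}+\sum_i\frac{\xi_i^2+2s_i\xi_i\eta_i+\eta_i^2}{(1+s_i)^2},$$

and therefore

$$V-\min V=R+\sum_i\frac{\xi_i^2}{1+s_i}+\sum_i\frac{\eta_i^2}{1+s_i}. \tag{10}$$

Let $\rho$ be the law of the trajectory given by

$$w=\sum_i\zeta_i\,\frac{e_i+e_i'}{1+s_i},\qquad \zeta\sim\mathcal N\big(0,\tfrac\gamma2(I+\Delta)\big). \tag{11}$$

Under $\rho$ we have $\xi=\eta=\zeta$ and $R=0$. Up to constants, the two sums in (10) are $-\gamma\log\rho_x(x)$ and $-\gamma\log\rho_y(y)$. Proposition 1 applies. ∎

The vectors $e_i,e_i'$ are the classical principal vectors of two subspaces. Dropping $R$ from (10) gives a special case of Selberg's extension of Bessel's inequality.

### 5.2 Optimality of the two-step algorithm

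For UDC, Step 1 uses the covariance steering variables of Balci and Bakolas (2022). With $\theta=\{m_k,\Sigma_k,v_k,S_k,Y_k\}$ and $\Sigma_1,\Sigma_T\succ O$, it is the convex program

$$\begin{aligned}
\min_\theta\quad&f(\theta):=\sum_{k=1}^{T-1}\big(\|v_k\|^2+\operatorname{tr}Y_k\big)+g_\alpha(m_1,\Sigma_1)+g_\beta(m_T,\Sigma_T)\\
\text{s.t.}\quad&Z_k:=\begin{bmatrix}\Sigma_k&S_k^\top\\S_k&Y_k\end{bmatrix}\succeq O,\qquad m_{k+1}=Am_k+Bv_k,\\
&\Sigma_{k+1}=[A\ \ B]\,Z_k\,[A\ \ B]^\top,\qquad k=1,\dots,T-1.
\end{aligned} \tag{12}$$

This is problem (21) of Nakashima et al. (2026a), with its matrix inequality written out.

For feasible $\theta$ and $c>0$, let $\pi^{c,\theta}$ be the trajectory measure of the process

$$\pi_1=c\,\mathcal N(m_1,\Sigma_1),\qquad U_k(\cdot\,|\,x_k)=\mathcal N\big(v_k+S_k\Sigma_k^\dagger(x_k-m_k),\ Y_k-S_k\Sigma_k^\dagger S_k^\top\big),$$

where $\dagger$ denotes the pseudoinverse. The kernel $U_k$ is the conditional law of the second block of $\mathcal N((m_k,v_k),Z_k)$ given the first. By induction on $k$, the pair $(x_k,u_k)$ has measure $c\,\mathcal N((m_k,v_k),Z_k)$. Hence, by (8), formula (9) holds for this $f$ as well.

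**Theorem 5 (Global optimality for UDC).** *Problem (12) attains its minimum $p^*$. For any minimizer $\theta^*$, and with $c^*$ as in Algorithm 1, the process $\pi^{c^*,\theta^*}$ is globally optimal for UDC.*

**Proof.** Let $\theta^\circ$ collect the means and covariances of the states and controls under $\rho$ from Theorem 4. It is feasible, since every trajectory obeys the dynamics and the endpoint marginals are nondegenerate. By (8), Theorem 4 and (9), every feasible $(c,\theta)$ satisfies

$$c^\circ f(\theta^\circ)+\psi(c^\circ)=J(\pi^\circ)\le J(\pi^{c,\theta})=cf(\theta)+\psi(c).$$

As in Theorem 3, it follows that $f(\theta^\circ)=p^*$ and $c^\circ=c^*$. Thus $J(\pi^{c^*,\theta^*})=c^*p^*+\psi(c^*)=J(\pi^\circ)$, which is at most the cost of any process. ∎

In particular, the moments of (11) solve (12), so no semidefinite solver is required.

*Remark 4 (The Gaussian reductions).* Theorems 3 and 5 of Nakashima et al. (2026a) were not used, but the standard moment-matching argument recovers them from (1). Let $\pi$ have finite cost, mass $c>0$ and normalized moments $\theta$, and put $\pi'=\pi^{c,\theta}$. This is well defined because $\pi_x$ and $\pi_y$ have densities. Take $R=\|G_\theta^{-1/2}(y-m_2-G_\theta(x-m_1))\|^2$ for UOT and $R=0$ for UDC. The integral of

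$$\ell-R+\gamma\log(\pi'_x/\alpha)+\gamma\log(\pi'_y/\beta)$$

depends only on $(c,\theta)$, since for UOT the terms in $x^\top y$ cancel. So (1) gives (5) with $\pi'$ in place of $\pi^\circ$, and $J(\pi')\le J(\pi)$.

## 6. Numerical Example

Take $d=1$, $\gamma=2$, $\alpha=\mathcal N(0,1/3)$ and $\beta=\mathcal N(1,1/8)$. Then $P=4$, $Q=9$, $s_1=1/6$ and $(a,b)=(8/35,32/35)$. Formula (7) gives marginal variances $3/10$ and $2/15$, and the optimal map has slope $2/3$. Evaluating (4) at $(a,b)$ gives the mass

$$c^\circ=(24/25)^{1/4}e^{-6/35}\approx0.834.$$

At these moments, $p^*=24/35+2+\log25$, while $L=-2-\log24$. Step 2 of Algorithm 1 returns the same mass.

## 7. Conclusion

For both UOT and UDC, the cost and the references combine into one positive definite quadratic. In canonical coordinates it splits into a sum of squares and two identical endpoint terms. This splitting identifies a global minimizer, and optimality of the two-step algorithms follows because their search families attain its cost. The construction depends on the references being Gaussian and does not address other references or divergences.

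## References

Balci, I.M. and Bakolas, E. (2022). Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost. arXiv:2205.10740.

Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147, 185–203.

Hotelling, H. (1936). Relations between two sets of variates. *Biometrika*, 28, 321–377.

Janati, H. (2021). *Advances in Optimal Transport and Applications to Neuroscience*. Ph.D. thesis, Institut Polytechnique de Paris.

Liero, M., Mielke, A., and Savaré, G. (2018). Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211, 969–1117.

Nakashima, H., Ganguly, S., and Kashima, K. (2026a). Unbalanced optimal transport and density control for discrete-time linear systems. arXiv:2605.06391.

Nakashima, H., Ganguly, S., and Kashima, K. (2026b). Globally solving unbalanced optimal transport and density control for Gaussian distributions. arXiv:2605.04246.

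Peyré, G. (2025). Optimal transport for machine learners. arXiv:2505.06589.

Ponnoprat, D., Isobe, N., and Imaizumi, M. (2026). Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705.

Yang, J. and Zhang, Y. (2026a). Closed forms for Gaussian Kullback–Leibler unbalanced optimal transport without coupling entropy. arXiv:2605.02497.

Yang, J. and Zhang, Y. (2026b). High-dimensional spectral limits for Gaussian KL-unbalanced optimal transport. arXiv:2608.26693. (The numbers $s_i^2$ of Section 4 appear in Corollary 2.4 there, as eigenvalues in a formula for the optimal value derived from the Riccati solution.)
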